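# Universal Approximation by Prompting Needs No Harmonic Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A single attention head with fixed weights can approximate any continuous function on the hypersphere when it is given a suitable prefix. Petrov, Torr and Bibi (2024) derived this from a Jackson-type bound for sums of exponential kernels, which they proved using spherical harmonics, Bessel function estimates and a covering theorem of Rogers. We give a short, elementary proof of that bound. It rests on one observation: rounding the centre of an exponential kernel multiplies the kernel by a factor close to one. The other ingredients are a volume comparison and one integration by parts. We recover the theorem with its original constants, and also obtain a version with fewer hypotheses in which the number of terms drops from $\mathcal O(\epsilon^{-10-14m-4m^2})$ to $\mathcal O(\epsilon^{-3m})$. For the softmax head itself, Jensen's inequality shows that $\mathcal O(\epsilon^{-m})$ prefix tokens suffice.

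## 1 Introduction

Prompt tuning (Lester et al., 2021) and prefix-tuning (Li and Liang, 2021) adapt a frozen transformer by placing trainable vectors in front of its input. Which functions can be reached in this way, and how many vectors does it take?

Wang et al. (2023) and Hu et al. (2025) constructed transformers for which prompting is universal. Petrov et al. (2024) showed that one attention head is enough for functions on the hypersphere $S^m$, and bounded the length of the prefix. Their central result, Theorem 1, approximates a Lipschitz function by an unnormalized sum $\sum_k \exp(\lambda\langle x,p_k^\alpha\rangle)p_k^\beta$, with explicit values for $\lambda$ and the number of terms. Following Ng and Kwong (2022), they convolve the target with a von Mises–Fisher kernel and discretize the integral. Most of the effort goes into the spectrum of this convolution.

Later work treats related approximants. Sun et al. (2024, 2025) study unnormalized kernel sums on the sphere for Sobolev targets, also through harmonic expansions. Shi and Liao (2026) use softmax weights as a partition of unity. Hsu and Lai (2026) prompt an attention head to emulate the Nadaraya–Watson estimator and inherit its rates. These last two approaches use weights that sum to one by construction, so they do not give the unnormalized theorem.

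We keep the kernel of Ng and Kwong and of Petrov et al., but write the finite sum as a single expectation and estimate it directly. In particular:

1. We prove a Jackson-type bound from first principles, for every $m\ge2$ and assuming only that the target is Lipschitz (Theorem 1).
2. We check that it implies Theorem 1 of Petrov et al. exactly as stated, including the prescribed $\lambda$ (Corollary 1).
3. We give equally short proofs for the softmax head, with weights in $\{0,1\}$ and prefix length $\mathcal O(\epsilon^{-m})$ (Theorems 2 and 3).

## 2 Background Material

### 2.1 Transformer Architecture

We use the three attention heads of Petrov et al. (2024). The *classical head* has fixed matrices $H$ and $W_V$. Given a prefix $p_1,\dots,p_N$ and inputs $x_1,\dots,x_T$, its output at position $i$ is

$$
\frac{\sum_{k=1}^N e^{x_i^\top Hp_k}\,W_Vp_k+\sum_{j=1}^T e^{x_i^\top Hx_j}\,W_Vx_j}{\sum_{k=1}^N e^{x_i^\top Hp_k}+\sum_{j=1}^T e^{x_i^\top Hx_j}}. \tag{1}
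$$

The *core head* and the *split head* act on the unit sphere $S^m\subset\mathbb R^{m+1}$. They have a concentration $\lambda>0$, control points $p_k^\alpha\in S^m$ and values $p_k^\beta$:

$$
h_{\rm core}(x)=\sum_{k=1}^N e^{\lambda\langle x,p_k^\alpha\rangle}p_k^\beta,
\qquad
h_{\rm split}(x)=\frac{h_{\rm core}(x)}{\sum_{k=1}^N e^{\lambda\langle x,p_k^\alpha\rangle}}.
$$

### 2.2 Universal Approximation

Throughout, $m\ge2$. Targets are maps $f:S^m\to\mathbb R^d$, where $\mathbb R^d$ carries an arbitrary norm $\|\cdot\|$, and $\|f\|_\infty=\sup_x\|f(x)\|$. A *Jackson-type bound* gives a length $N$ that suffices for $\|f-h\|_\infty\le\epsilon$.

**Definition 1 (Lipschitz Functions on the Hypersphere).** Let $\theta(x,y)=\cos^{-1}\langle x,y\rangle$ and $L>0$. A function $f$ is *$L$-Lipschitz* if $\|f(x)-f(y)\|\le L\,\theta(x,y)$ for all $x,y\in S^m$.

A continuous real function $f$ is the uniform limit of the Lipschitz functions $x\mapsto\min_y\{f(y)+j\,\theta(x,y)\}$ as $j\to\infty$. Applying this to each component, every bound below also gives density in the continuous functions.

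### 2.3 Analysis on the Sphere

On the sphere, $\|x-y\|_2^2=2-2\langle x,y\rangle$ and $\theta(x,y)\le\frac\pi2\|x-y\|_2$. Hence, for an $L$-Lipschitz $f$ and any random point $Y\in S^m$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\,\|f(Y)-f(x)\|\le\frac{\pi L}{2}\Big(\mathbb E\,\|Y-x\|_2^2\Big)^{1/2}. \tag{2}
$$

We need two more facts. The first is the standard volume bound for nets (see Vershynin, 2018, Section 4.2).

**Lemma 1 (Nets).** *For every $\delta>0$ there is a set of $n\le2(m+1)(1+2/\delta)^m$ points of $S^m$ such that each point of $S^m$ is within Euclidean distance $\delta$ of one of them.*

*Proof.* If $\delta\ge2$, one point suffices. Otherwise put $r=\delta/2$ and consider $n$ points of $S^m$ with pairwise distances greater than $\delta$. The balls of radius $r$ around them are disjoint and lie in the shell $1-r\le\|z\|_2\le1+r$. Therefore

$$
nr^{m+1}\le(1+r)^{m+1}-(1-r)^{m+1}\le2r(m+1)(1+r)^m,
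$$

which is the stated bound on $n$. A maximal such set has the covering property. ∎

Let $\mu$ be the uniform probability measure on $S^m$. Define $c_{m+1}(\lambda)$ so that

$$
c_{m+1}(\lambda)\,e^{\lambda\langle x,y\rangle}\,d\mu(y) \tag{3}
$$

is a probability measure, the *von Mises–Fisher distribution* centred at $x$. By rotation invariance, $c_{m+1}(\lambda)$ does not depend on $x$.

**Lemma 2 (Second Moment).** *If $Y$ has distribution (3), then $\mathbb E\,\|Y-x\|_2^2\le m/\lambda$.*

*Proof.* Under $\mu$, the coordinate $t=\langle x,y\rangle$ has density proportional to $(1-t^2)^{m/2-1}$. So $s=1-\langle x,Y\rangle=\frac12\|Y-x\|_2^2$ has density on $(0,2)$ proportional to

$$
\rho(s)=s^{m/2-1}e^{-\lambda s}(2-s)^{m/2-1}.
$$

The last factor is nonincreasing, so $(s\rho)'\le(\frac m2-\lambda s)\rho$. The integral of the left side over $(0,2)$ is nonnegative, because $s\rho$ is nonnegative and vanishes at $0$. Hence $\lambda\,\mathbb E s\le m/2$. ∎

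## 3 Universal Approximation with a Single Attention Head

In this section the input is a single token. We treat the core head first, then the split head, and finally the classical head.

To build the core head, start from the average of $f$ under (3) and round $y$ to a net *in the exponent only*. The exponent then takes finitely many forms, so the integral is exactly a core head. The rounding multiplies the integrand by a factor between $e^{-\lambda\delta}$ and $e^{\lambda\delta}$.

**Theorem 1 (Jackson-type Bound for the Core Head).** *Let $f:S^m\to\mathbb R^d$ be $L$-Lipschitz and let $\epsilon>0$. Whenever*

$$
\lambda\ge\frac{\pi^2mL^2}{\epsilon^2}
\qquad\text{and}\qquad
N\ge2(m+1)\Big(1+\frac{6\lambda\|f\|_\infty}{\epsilon}\Big)^m, \tag{4}
$$

*there are $p_1^\alpha,\dots,p_N^\alpha\in S^m$ and $p_1^\beta,\dots,p_N^\beta\in\mathbb R^d$ with*

$$
\sup_{x\in S^m}\Big\|f(x)-\sum_{k=1}^N e^{\lambda\langle x,p_k^\alpha\rangle}p_k^\beta\Big\|\le\epsilon.
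$$

*Proof.* If $\|f\|_\infty\le\epsilon$, take all values to be zero. Otherwise let $p_1^\alpha,\dots,p_n^\alpha$ be the net of Lemma 1 for $\delta=\epsilon/(3\lambda\|f\|_\infty)$, so that $n\le N$. Write $\hat y$ for the net point nearest to $y$, breaking ties by index, and set

$$
p_k^\beta=c_{m+1}(\lambda)\int_{\{y:\ \hat y=p_k^\alpha\}}f(y)\,d\mu(y).
$$

Give the remaining $N-n$ terms the value zero.

Fix $x$ and let $Y$ have distribution (3). Then

$$
h_{\rm core}(x)=c_{m+1}(\lambda)\int e^{\lambda\langle x,\hat y\rangle}f(y)\,d\mu(y)=\mathbb E\big[e^{\eta}f(Y)\big],
\qquad \eta=\lambda\langle x,\hat Y-Y\rangle. \tag{5}
$$

Since $|\eta|\le\lambda\delta<\frac13$ and $e^{1/3}<\frac32$, we have $|e^\eta-1|\le\frac32\lambda\delta=\epsilon/(2\|f\|_\infty)$. By (2) and Lemma 2,

$$
\|h_{\rm core}(x)-f(x)\|
\le\|f\|_\infty\,\mathbb E|e^\eta-1|+\mathbb E\|f(Y)-f(x)\|
\le\frac\epsilon2+\frac{\pi L}{2}\sqrt{\frac m\lambda}\le\epsilon. \qquad ∎
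$$

At the smallest admissible $\lambda$, the length in (4) is $\mathcal O(\epsilon^{-3m})$.

Petrov et al. state their bound for real-valued $f$ in terms of three quantities that our proof did not need:

- $C_R$ is the constant in the polynomial approximation theorem of Ragozin (1971). For every $n\ge1$ and $L>0$, every real $L$-Lipschitz function on $S^m$ is within $C_RL/n$ of a polynomial of degree at most $n$.
- $C_H$ is assumed to bound, for every $n\ge1$, the uniform norm of each of the $n+1$ spherical harmonic components of a best degree-$n$ approximation to $f$.
- $\Phi(m)=e(m+1)\big(\log(m+1)+\log\log(m+1)+5\big)$.

**Corollary 1 (Theorem 1 of Petrov et al., 2024).** *Let $f:S^m\to\mathbb R$ be $L$-Lipschitz and let $\epsilon>0$. The conclusion of Theorem 1 holds for $\lambda=\Lambda(\epsilon/2)$ and every $N\ge N(\lambda,\epsilon)$, where*

$$
\Lambda(\sigma)=\frac{(8LC_R+m\sigma+\sigma)\,D}{\sigma\,(1-D^2)},
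\qquad
D=\Big(1-\frac{\sigma^2}{8LC_HC_R+2\sigma C_H}\Big)^{\frac{\sigma}{4LC_R+\sigma}},
$$

$$
N(\lambda,\epsilon)=\Phi(m)\left(\frac{3\pi\,(L+\lambda\|f\|_\infty)\,c_{m+1}(\lambda)\,e^\lambda}{\epsilon}\right)^{2(m+1)}.
$$

One only has to check that these parameters satisfy (4) when $\|f\|_\infty>\epsilon$. Appendix A does this, and also covers the vector-valued version.

We now turn to the split head. Its weights already form a probability distribution, so (2) applies to them directly and no integral is needed. For the rest of the section, $f:S^m\to\mathbb R^{m+1}$ is $L$-Lipschitz in the Euclidean norm, and

$$
N_0=2(m+1)\,(3\pi L/\epsilon)^m.
$$

If $\epsilon\ge\pi L$, every convex combination of values of $f$ is within $\epsilon$ of $f(x)$, so any control points work. The remaining case is the following.

**Theorem 2 (Jackson-type Bound for the Split Head).** *Let $0<\epsilon<\pi L$ and $N\ge N_0$. There are $p_1^\alpha,\dots,p_N^\alpha\in S^m$ such that, with $p_k^\beta=f(p_k^\alpha)$,*

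$$
\|f-h_{\rm split}\|_\infty\le\tfrac34\epsilon
\qquad\text{for every }\lambda\ge18(L/\epsilon)^2\log(2N_0).
$$

*Proof.* Take the net of Lemma 1 for $\delta=\epsilon/(3L)$. It has $n\le N_0$ points, since $1+6L/\epsilon\le(\pi+6)L/\epsilon\le3\pi L/\epsilon$. List its points cyclically to fill $N$ positions. Each occurs at least $\lfloor N/n\rfloor\ge N/(2n)$ times.

Fix $x$ and put $t_k=\frac\lambda2\|x-p_k^\alpha\|_2^2$. The attention weights are $w_k=e^{-t_k}/\sum_je^{-t_j}$. At least $N/(2n)$ indices have $t_j\le\lambda\delta^2/2$, so Jensen's inequality gives

$$
\exp\Big(\sum_kw_kt_k\Big)\le\sum_kw_ke^{t_k}=\frac{N}{\sum_je^{-t_j}}\le2n\,e^{\lambda\delta^2/2}.
$$

Taking logarithms,

$$
\sum_kw_k\|x-p_k^\alpha\|_2^2\le\delta^2+\frac{2\log(2n)}{\lambda}\le2\delta^2.
$$

Apply (2) to the random point that takes the value $p_k^\alpha$ with weight $w_k$. The error is at most $\pi L\delta/\sqrt2=\pi\epsilon/(3\sqrt2)<\frac34\epsilon$. ∎

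For the classical head we use the three-block layout of Petrov et al. Let $\Pi x=(x,0,0)\in\mathbb R^{3(m+1)}$, so that $\Pi^\top$ reads off the first block, and fix

$$
H=\begin{bmatrix}0&I&0\\0&0&0\\0&0&0\end{bmatrix},
\qquad
W_V=\begin{bmatrix}0&0&I\\0&0&0\\0&0&0\end{bmatrix}. \tag{6}
$$

They suppress the attention of the input to itself by sending a coefficient of $H$ to $-\infty$. We set that coefficient to zero and let the prefix outweigh the input, in the spirit of the logit shift of Hsu and Lai (2026).

**Theorem 3 (Jackson-type Bound for the Classical Head).** *For every $\epsilon>0$ and $N\ge N_0$, there is a prefix of length $N$ for which the head $h$ given by (1) and (6) satisfies*

$$
\sup_{x\in S^m}\|f(x)-\Pi^\top h(\Pi x)\|_2\le\epsilon.
$$

*If $\epsilon\ge\pi L$, this holds for every $N\ge1$.*

*Proof.* Under (6), the input token has score $0$ and value $0$. If $\epsilon\ge\pi L$, fix $y\in S^m$ and use $N$ copies of the token $\big(0,0,\frac{N+1}{N}f(y)\big)$. The output is the constant $f(y)$, which is within $\epsilon$ of $f$.

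Otherwise take the control points of Theorem 2 and the tokens $p_k=(0,\lambda p_k^\alpha,f(p_k^\alpha))$. Then

$$
\Pi^\top h(\Pi x)=\frac{Z}{Z+1}\,h_{\rm split}(x),
\qquad Z=\sum_ke^{\lambda\langle x,p_k^\alpha\rangle}. \tag{7}
$$

Some control point is within $\delta<\pi/3$ of $x$, so $Z\ge e^{\lambda(1-\delta^2/2)}\ge e^{\lambda/3}$. Since $\|h_{\rm split}\|_\infty\le\|f\|_\infty$, the output differs from $h_{\rm split}(x)$ by at most $e^{-\lambda/3}\|f\|_\infty$. Choose $\lambda$ as in Theorem 2 and also at least $3\log(1+4\|f\|_\infty/\epsilon)$. This difference is then at most $\epsilon/4$. ∎

Theorem 3 contains Theorem 3 of Petrov et al.; the lengths are compared at the end of Appendix A.

## 4 Universal Approximation of Element-wise Functions

The same head can apply one function to every element of a sequence.

**Corollary 2.** *Let $f$, $\epsilon$ and $N$ be as in Theorem 3, and let $T\ge1$. There is a prefix of length $N$ such that, for all $x_1,\dots,x_T\in S^m$ and every position $i$,*

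$$
\big\|f(x_i)-\Pi^\top[h(\Pi x_1,\dots,\Pi x_T)]_i\big\|_2\le\epsilon.
$$

*Proof.* All $T$ input tokens have score $0$ and value $0$. Repeat the proof of Theorem 3 with $N+T$ in place of $N+1$, with $Z+T$ in place of $Z+1$, and with $\lambda\ge3\log(1+4T\|f\|_\infty/\epsilon)$. ∎

## 5 Discussion and Conclusions

**Comparison with prior work.** The original proof approximates the target by a polynomial using Ragozin's theorem and expands that polynomial in spherical harmonics. It then diagonalizes the convolution with the Funk–Hecke formula, evaluates the eigenvalues as ratios of Bessel functions, and bounds these with inequalities of Amos (1974). Inequality (2) and Lemma 2 replace all of these steps, which removes the hypothesis on $C_H$. Lemma 1 replaces the covering theorem of Rogers (1963), which removes the condition $m\ge8$. Identity (5) replaces the Riemann sum analysis. For the split head, we need neither an equal-area partition nor a proof that the denominator is nearly constant.

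**Origin of the ingredients.** The tools are classical. Controlling a positive averaging operator by its second moment is a standard method (Shisha and Mond, 1968). Direct moment estimates on the sphere appear, for polynomial kernels, in Newman and Shapiro (1964) and recently in Bentancur et al. (2026). Using integrals over cells as coefficients goes back to Kantorovich (1930). The Jensen step in Theorem 2 is the usual comparison of a soft minimum with a minimum. Softmax interpolation over a set of centres is used by Shi and Liao (2026), and the rates of Hsu and Lai (2026) already correspond to prompt lengths with an exponent linear in the dimension. We claim none of these ideas. Our contribution is the short derivation of the full theorem of Petrov et al. from them.

**The quadratic exponent comes from the analysis.** Petrov et al. ask whether the $m^2$ in their exponent is an inherent cost of prefix-tuning. In their proof, the variation of the kernel over every cell is bounded using its peak height, which is of order $\lambda^{m/2}$. The cells must shrink by this factor, and counting them produces $m^2$. In (5) the variation is measured relative to the kernel itself, so the peak height never appears.

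**Limitations.** We prove upper bounds only, and do not claim that the exponent $3m$ for the core head is optimal. The matrices (6) are constructed, not trained. Theorem 2 has its own threshold for $\lambda$: it gives the length in Theorem 2 of Petrov et al. for every $\epsilon$, but we verify the particular $\lambda$ of that intermediate result only for small $\epsilon$. Their Theorems 1 and 3 are recovered with no such restriction. We do not revisit their multi-layer construction for general sequence-to-sequence maps.

## Impact Statement

This work simplifies the proof of a known expressivity result for a hand-built attention head. It makes no claim about what prompts can elicit from deployed models.

## Appendix A. Recovering the Original Constants

Theorems 1–3 do not depend on this appendix. Here we compare their thresholds with the formulas of Petrov et al., using only the defining properties of $C_R$ and $C_H$. Since $C_R$ is left unspecified there, we first show that it cannot be small.

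**Lemma A.1.** *Any constant with the defining property of $C_R$ satisfies $C_R^2\ge m/2$.*

*Proof.* Let $g(x)=\operatorname{sign}(x_1\cdots x_{m+1})\min_i|x_i|$. If $g(x)$ and $g(y)$ have opposite signs, then so do $x_i$ and $y_i$ for some $i$, and $|g(x)-g(y)|\le|x_i|+|y_i|=|x_i-y_i|$. Otherwise $|g(x)-g(y)|=\big|\min_i|x_i|-\min_i|y_i|\big|\le\|x-y\|_2$. So $g$ is $1$-Lipschitz.

Let $s$ be uniform on $\{\pm1\}^{m+1}$, and put $v=s/\sqrt{m+1}$ and $\chi=s_1\cdots s_{m+1}$. A monomial of degree at most $m$ omits a variable, so $\mathbb E[\chi W(v)]=0$ for every polynomial $W$ of degree at most $m$. But $\chi g(v)=1/\sqrt{m+1}$, so $\|g-W\|_\infty\ge1/\sqrt{m+1}$. Hence $C_R/m\ge1/\sqrt{m+1}$, and $C_R^2\ge m^2/(m+1)\ge m/2$. ∎

*Proof of Corollary 1.* If $\|f\|_\infty\le\epsilon$, zero values work for any $\lambda$ and $N$. Assume $\|f\|_\infty>\epsilon$, and put

$$
\sigma=\frac\epsilon2,\qquad q=1+\frac{4LC_R}{\sigma},\qquad a=\frac{\sigma}{2qC_H},
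$$

so that $D=(1-a)^{1/q}$.

Let $W$ be a best approximation to $f$ of degree at most $n=\lfloor q\rfloor$. Since $n>q-1$ and $n+1\le2q$,

$$
2\sigma<\|f\|_\infty\le\|f-W\|_\infty+\|W\|_\infty\le\frac{C_RL}{n}+(n+1)C_H\le\frac\sigma4+2qC_H.
$$

Thus $0<a<4/7$, and $u=-\log(1-a)$ satisfies $0<2\sinh u<\frac73-\frac37<2$. By convexity, $\sinh(u/q)\le(\sinh u)/q<1/q$. With Lemma A.1 this gives

$$
\lambda=\Lambda(\sigma)=\frac{2q+m-1}{2\sinh(u/q)}>q^2>\frac{64\,C_R^2L^2}{\epsilon^2}\ge\frac{32\,mL^2}{\epsilon^2}. \tag{8}
$$

As $32>\pi^2$, the first condition in (4) holds.

For the second, note that $b=\lambda\|f\|_\infty/\epsilon>1$, since $\lambda>q^2>1$. Also $\Phi(m)\ge2(m+1)$, and $c_{m+1}(\lambda)e^\lambda\ge1$ because (3) has total mass one. Therefore

$$
N(\lambda,\epsilon)\ge2(m+1)(3\pi b)^{2(m+1)}\ge2(m+1)(1+6b)^m,
$$

and Theorem 1 applies. ∎

**Asymptotics.** As $\sigma\to0$ we have $u\sim a$, so the formula in (8) gives

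$$
\Lambda(\sigma)\sim q^2/a\sim128\,L^3C_R^3C_H\,\sigma^{-4}.
$$

By Lemma 1, a cap of Euclidean radius $\lambda^{-1/2}$ has measure at least $\big(2(m+1)(1+2\sqrt\lambda)^m\big)^{-1}$. On such a cap around $x$ we have $e^{\lambda(\langle x,y\rangle-1)}\ge e^{-1/2}$, so $c_{m+1}(\lambda)e^\lambda=\mathcal O(\lambda^{m/2})$. At $\lambda=\Lambda(\epsilon/2)$ this yields the original order,

$$
N(\lambda,\epsilon)=\mathcal O\big(\epsilon^{-(2m+5)(2m+2)}\big)=\mathcal O\big(\epsilon^{-10-14m-4m^2}\big).
$$

At the same $\lambda$, condition (4) asks for only $\mathcal O(\epsilon^{-5m})$ terms.

**Vector-valued targets.** In Corollary 2 of Petrov et al., each of the $m+1$ components of $f$ satisfies the hypotheses above. The parameters are $\lambda=\Lambda(\epsilon'/2)$ and $N\ge N(\lambda,\epsilon')$, where $\epsilon'=\epsilon/\sqrt{m+1}$.

Give $\mathbb R^{m+1}$ the maximum norm. If $\|f\|_\infty\le\epsilon'$, zero values work. Otherwise the preceding proof, applied to a component of largest uniform norm, verifies (4) at accuracy $\epsilon'$. Theorem 1 then gives error at most $\epsilon'$ in the maximum norm, hence at most $\epsilon$ in the Euclidean norm.

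**Split and classical heads.** Theorems 2 and 3 of Petrov et al. concern the same targets and lengths $N\ge N(\lambda,\epsilon')$. Such a target is $L'$-Lipschitz in the Euclidean norm, with $L'=\sqrt{m+1}\,L$. If $\epsilon\ge\pi L'$, every $N\ge1$ works. Otherwise, for every $\lambda>0$,

$$
N(\lambda,\epsilon')\ge2(m+1)\Big(\frac{3\pi L'}{\epsilon}\Big)^{2(m+1)}\ge2(m+1)\Big(\frac{3\pi L'}{\epsilon}\Big)^{m}.
$$

The right side is $N_0$ for the constant $L'$, so our Theorems 2 and 3 cover all of these lengths. Finally, their Theorem 2 prescribes $\lambda=\Lambda\big(2\epsilon L/(2L+\|f\|_\infty)\big)$. This has order $\epsilon^{-4}$, so it exceeds our threshold, of order $\epsilon^{-2}\log(1/\epsilon)$, for all sufficiently small $\epsilon$.
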